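# Sinking without the Graph: The Limit of a Game in Deterministic Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hakim, Milionis, Papadimitriou and Piliouras view a game as a map from priors to distributions over its sink equilibria. For priors on pure profiles they compute this map in time $O(|E|^{4/3})$, where $E$ is the edge set of the better-response graph. That graph can be much larger than the game, and their algorithm relies on a randomized solver whose cost depends on conditioning. We give a deterministic algorithm that is almost linear in the size of the game itself and in the precision. For a game with $|G|$ payoffs of $L$ bits, it finds $t$ significant bits of every limit probability, for a given prior or a given sink, in time $|G|^{1+o(1)}\,\tilde O(L+t)$. No assumption is made on ties, mixing times or condition numbers. For $s\times s$ games the bound drops from $s^4$ to $s^{2+o(1)}$, which is sublinear in $|E|$. The exact rational values take time $|G|^{2+o(1)}\,\tilde O(L)$, and we show that this is almost optimal.

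**Keywords:** Sink Equilibria · Markov Chains · Deterministic Algorithms.

## 1 Introduction

Players who learn need not approach a Nash equilibrium, and in some games no dynamics converges to the equilibria [16]. Papadimitriou and Piliouras [18] suggested describing a game by where play ends up. In the combinatorial form of their proposal, play is a Markov chain on pure profiles. It follows improving deviations, crosses ties with a vanishing probability $\epsilon$, and is eventually trapped in a sink equilibrium. The outcome is given by the trapping probabilities as $\epsilon\to0$.

Hakim et al. [11, Theorem 2] compute these *limit hitting probabilities* in time $O(|E|^{4/3})$, and their discussion of the running time points to $|E|^{1+o(1)}$. Even the latter can be far from linear in the input. An $s\times s$ game has $2s^2$ payoffs, but $\Theta(s^3)$ edges.

> *Question 1: Can the limit of a game be computed in about the time it takes to read the game?*

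There is also the matter of accuracy. The numerical steps in [11] call the solver of Cohen et al. [6]. That solver is randomized and approximate, and its cost depends on a condition number which [11] does not bound. Moreover, the exit distribution of a collapsed component is a ratio of stationary probabilities, so small absolute errors do not control it.

> *Question 2: Can the limit be computed for every game, without randomness and to any precision, at a cost that matches the length of the input and the answer?*

We answer both questions affirmatively, up to subpolynomial factors.

### Our contributions

- We replace the chain by an equivalent one with $O(|G|)$ edges (Theorem 1). The linear-size graph of [11] preserves reachability. Ours also preserves the hitting probabilities.
- We compute the limit hitting probabilities, for one prior or one sink, to relative error $2^{-t}$ in deterministic time $|G|^{1+o(1)}\tilde O(L+t)$. We compute them exactly in time $|G|^{2+o(1)}\tilde O(L)$ (Theorem 2).
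- The main tool applies to every irreducible Markov chain with $m$ transitions. It finds $t$ significant bits of each stationary probability in deterministic time $m^{1+o(1)}\tilde O(t)$ (Theorem 3).
- We show that the exact answer for one sink can have $|G|^{2-o(1)}L$ bits. We also show that the table of all profile–sink pairs can have $|E|^{2-o(1)}$ nonzero entries. So the bound of [11], like ours, must be read per prior or per sink.

### Related work

**Sink equilibria.** The concept is due to Goemans, Mirrokni and Vetta [9]. Its relation to the replicator dynamics is studied in [4,3]. We are concerned only with the Markov chain of [18,11].

**Perturbed chains.** Limits of chains with vanishing transitions are usually computed by collapsing one time scale after another [12,24,2,11]. See also [22] for absorption probabilities. We instead substitute a tiny number for $\epsilon$. Our contraction step is a form of aggregation, an idea that goes back to Simon and Ando [21].

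**Linear systems.** Kyng, Meierhans and Probst Gutenberg [14] derandomized directed Laplacian solving, with normwise error and a dependence on the condition number. We use their solver on well-conditioned pieces. The closest work on relative error is by Farfan, Ghadiri and Yang [7]. They solve *symmetric* diagonally dominant M-matrix systems entrywise in randomized almost-linear time, with a cost quadratic in the number of bits of precision. Our Lemma 6 follows their plan, which combines the threshold decay of [8] with a cover in a logarithmic probability distance. For general sparse systems, Kelner [13] obtains $\tilde O(mn\log(\kappa/\delta))$ bit operations, a bound that is at least quadratic here. Obtaining exact solutions by numerical refinement appears in [23].

**Covers.** The ball-growing recursion in Lemma 4 is adapted from the path covers of Haeupler, Jiang and Saranurak [10]; see also Li [15]. They grow balls with Dijkstra's algorithm, which is unavailable for our implicit distance. We grow balls with a block version of the push procedure of [1], guided by a cover for shorter walks. Similar bootstrapping across scales is familiar from hopsets [5].

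## 2 Preliminaries

The game $G$ has $p$ players, each with at least two strategies, and $N$ pure profiles. Its $|G|=pN$ utilities $U_i(u)$ are integers of absolute value at most $2^L$, with $L\ge1$. Logarithms are binary, so $p\le\log N$.

The better-response graph has an edge $(u,v)$ when $u,v$ differ only in the strategy of one player $i$ and the *gain* $U_i(v)-U_i(u)$ is nonnegative. An edge of gain zero is a *tie*. The *sink equilibria* are the strongly connected components that no edge leaves.

Let $Z_u$ be the sum of the gains out of $u$. In the Conley–Markov chain CMC$(G)$, each tie has probability $\epsilon$. Every other edge out of $u$ has probability gain$/Z_u$, up to an $O(\epsilon)$ normalization. If $Z_u=0$, the remaining probability stays at $u$. We write $h_{uS}$ for the limit, as $\epsilon\to0$, of the probability that the chain started at $u$ ends in the sink equilibrium $S$. A *prior* is given by integer weights $0\le\sigma_u\le 2^L$, not all zero.

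**Weighted graphs.** Consider a loopless digraph on a set $V$ of $n$ nodes, with positive edge weights $w_{uv}$. Its out-weights are $d_u=\sum_v w_{uv}$, and its *jump matrix* is $P_{uv}=w_{uv}/d_u$. A *balancing vector* is a positive $x$ with $\sum_u x_uw_{uv}=x_vd_v$ for all $v$. In a strongly connected graph it is unique up to scale, and $(x_vd_v)_v$ is stationary for $P$. Vectors are rows unless they multiply a matrix from the right.

Let $T\subseteq V$ be reachable from every node. A *$T$-forest* chooses one out-edge at each node outside $T$, creating no cycle. Its weight is the product of its edge weights. Let $\Phi(T)$ be the total weight of the $T$-forests, and $\Phi_{uv}(T)$ that of the ones which lead $u$ to $v\in T$. The forest formulas (see [19]) state that

$$\Pr_u[\text{first node of }T\text{ visited is }v]=\frac{\Phi_{uv}(T)}{\Phi(T)},\qquad \Gamma_T(u,v)=\frac{d_v\,\Phi_{uv}(T\cup\{v\})}{\Phi(T)}. \tag{1}$$

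Here $\Gamma_T(u,v)$, for $u,v\notin T$, is the expected number of visits to $v$ from $u$ before $T$ is hit. In a strongly connected graph, $x_v=\Phi(\{v\})$ is a balancing vector.

Write $a\approx_\gamma b$ for $e^{-\gamma}b\le a\le e^\gamma b$, entrywise for vectors. The following consequence is well known (cf. [17]).

**Lemma 1.** *If $w'\approx_\gamma w$, then the quantities in (1), and the ratios $x_u/x_v$ of a balancing vector, agree in the two graphs up to $\approx_{2n\gamma}$.*

*Proof.* Each is a ratio of two polynomials in the weights, of degree at most $n$ and with nonnegative coefficients. ∎

We use Lemma 1 without comment to round weights, including after merging parallel edges.

**Cost.** Numbers are stored in binary floating point, so $2^{-j}$ takes $O(\log j)$ bits. For games, $\hat O$ hides a factor $|G|^{o(1)}\log^{O(1)}(L+t)$. For graphs of size $m$, it hides $m^{o(1)}$ and powers of $\log t$ and of the bit length of the exponents. We import one numerical routine.

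**Fact 1** ([14, Theorem 1.2]). *Let $\mathcal L=D-A^{\top}$ be the Laplacian of a digraph with $m$ edges, adjacency matrix $A$ and out-weight matrix $D$. Let $b\in\operatorname{im}\mathcal L$, and let $\kappa$ bound both $\|D\|_2\|D^+\|_2$ and $\|\mathcal L\|_2\|\mathcal L^+\|_2$. A deterministic algorithm finds $x$ with $\|x-\mathcal L^+b\|_2\le\delta\|\mathcal L^+b\|_2$ in time $m^{1+o(1)}\log^{O(1)}(\kappa/\delta)$.*

We charge this routine the time stated in [14] and do not reanalyze its internal arithmetic. Its inputs and requested outputs will have $O(\log^2m)$ bits per entry, whatever $L$ and $t$ are. All other arithmetic is charged in bit operations on a RAM.

Our first theorem removes the dependence on $|E|$.

**Theorem 1.** *In time $\tilde O(|G|L)$ one can build a graph $M(G)$ with $O(|G|)$ nodes and edges that has the following properties. Its weights are $O(L+\log|G|)$-bit integers, or such integers times $\epsilon$. Its nodes include the profiles, and its sink components correspond to the sink equilibria. Its limit hitting probabilities from profiles are the $h_{uS}$.*

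*Proof.* Give each improving edge its gain as weight, and each tie out of $u$ the weight $\epsilon Z'_u$, where $Z'_u=\max(Z_u,1)$. Up to factors $1+O(\epsilon)$, these are the probabilities of CMC$(G)$ with row $u$ scaled by $Z'_u$. By Lemma 1 the limits are unchanged.

Fix a player and the strategies of the others. Her utility takes values $a_1<\dots<a_r$ on the resulting line of profiles. Let $V_j$ be the profiles of the line with value $a_j$, and put

$$n_j=\sum_{k\ge j}|V_k|,\qquad g_j=\sum_{k>j}|V_k|(a_k-a_j).$$

Then $g_r=0$ and $g_j=g_{j+1}+(a_{j+1}-a_j)n_{j+1}$. Replace the edges of the line by new nodes $A_j$ (for $j<r$), $B_j$, $C_j$ and the following edges, omitting those of weight zero:

- $C_j\to v$ of weight $1$, for $v\in V_j$;
- $B_j\to C_j$ of weight $|V_j|$, and $B_j\to B_{j+1}$ of weight $n_{j+1}$;
- $A_j\to B_{j+1}$ of weight $(a_{j+1}-a_j)n_{j+1}$, and $A_j\to A_{j+1}$ of weight $g_{j+1}$;
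- $u\to A_j$ of weight $g_j$, and $u\to C_j$ of weight $\epsilon Z'_u|V_j|$, for $u\in V_j$.

By downward induction on $j$, the first profile reached from $B_j$ is uniform on $V_j\cup\dots\cup V_r$. Likewise, the first profile reached from $A_j$ is a given $v\in V_k$, $k>j$, with probability $\big((a_{j+1}-a_j)+(a_k-a_{j+1})\big)/g_j=(a_k-a_j)/g_j$.

So the walk observed on profiles has the original weights, together with self-loops. These affect neither reachability nor hitting probabilities. A line contributes $O(1)$ nodes and edges per profile, and it is built by sorting and taking suffix sums. ∎

## 3 A Deterministic Algorithm for the Hitting Probabilities

This section proves our main result.

**Theorem 2.** *Given $G$ and $t\ge1$, a deterministic algorithm computes either of the following in time $\hat O(|G|(L+t))$:*

*(a) for a given prior, the limit probability of every sink equilibrium;*

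*(b) for a given sink equilibrium $S$, the value $h_{uS}$ for every profile $u$.*

*Each number has relative error at most $2^{-t}$; in particular, zeros are reported exactly. The same numbers can be computed as exact reduced fractions in time $\hat O(|G|^2L)$. If there are $k$ sink equilibria, the full $N\times k$ table can be computed to relative error $2^{-t}$ in time $\hat O(|G|(L+kt))$.*

It rests on a statement about arbitrary chains.

**Theorem 3.** *Given a strongly connected graph with $m$ edges and floating-point weights, a deterministic algorithm finds $\hat x\approx_{2^{-t}}x$, for a balancing vector $x$, in time $\hat O(mt)$.*

### 3.1 Outline of the Algorithm

1. Build $M(G)$ and substitute an exponentially small power of two for $\epsilon$. Both tasks of Theorem 2 become balancing problems.
2. Reduce $t$-bit balancing to $O(t+\log m)$ balancing problems with error $m^{-O(1)}$.
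3. Solve each of these in $O(\log^2m)$ rounds of contraction. A round only needs expected visit counts, to small relative error, in chains that are absorbed in polynomial expected time.
4. These counts can be exponentially small. Find them from largest to smallest, at each scale working only on clusters that receive noticeable mass.
5. The clusters form a cover that nearly all walks traverse in order. Build it by using a cover for short walks to explore longer walks.

We analyze these steps from last to first.

### 3.2 Definitions

Let $\deg(v)$ be one plus the number of edges at $v$. Functions on nodes extend to sets by summation. From now on $m$ is an upper bound on $\deg(V)$ that exceeds a sufficiently large constant, and $c$ is an arbitrary positive integer constant.

**Definition 1 (Transient matrix).** A substochastic matrix $Q$ with zero diagonal is *$H$-transient* if the entries of $\Gamma=\sum_{j\ge0}Q^j$ sum to at most $H$. We always take $H$ to be an integer with $m\le H\le m^{O(1)}$. For $X\subseteq V$, let $\Gamma[X]=(I-Q_{XX})^{-1}$.

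The *weight* of a walk is the product of the entries of $Q$ along it. Thus $\Gamma(u,v)$ is the total weight of the walks from $u$ to $v$. Summing over prefixes and suffixes gives:

> (∗) If a family of walks has total weight $\eta$, the walks containing a member of it as a consecutive subwalk have total weight at most $H^2\eta$.

**Definition 2 (Distance).** Let $\operatorname{dist}(u,v)=\log(H/\Gamma(u,v))\in[0,\infty]$.

Splitting walks at their first visit to $u$ shows that, for $b\ge0$,

$$(b\Gamma)_v\ \ge\ (b\Gamma)_u\,\Gamma(u,v)/\Gamma(u,u)\ \ge\ 2^{-\operatorname{dist}(u,v)}(b\Gamma)_u. \tag{2}$$

Taking $b$ to be a unit vector gives the triangle inequality.

**Definition 3 (Cover).** Let $\mathcal C=(C_1,C_2,\dots)$ be a finite sequence of sets, called *clusters*, whose union is $V$. A walk $v_0,\dots,v_k$ *follows* $\mathcal C$ if $v_i\in C_{j_i}$ for some $j_0\le\dots\le j_k$. We call $\mathcal C$ an *$(\ell,\eta)$-cover* if the walks with at most $\ell$ edges that do not follow it have total weight at most $\eta$. We allow $\ell=\infty$.

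The *diameter* of $\mathcal C$ is the largest $\operatorname{dist}(u,v)$ with $u,v$ in a common cluster. Let $\mu(v)$ be $\deg(v)$ times the number of clusters containing $v$. The *size* of $\mathcal C$ is $\mu(V)$.

All our covers have $2\le\mu(V)\le m^2$ and $2^{-O(\log^2m)}\le\eta\le1$.

**Definition 4 (Sweep).** Fix an $(\ell,\eta)$-cover $\mathcal C$ and an integer $1\le K\le m$. Let $\mathcal C^K$ be $\mathcal C$ repeated $K$ times. Let $\tau$ be the largest power of two not exceeding $\eta/(4K\mu(V))$, and let $\xi=2H^2\eta$. A *grid* number is a nonnegative integer multiple of $\tau$.

Given $X\subseteq V$ and a grid vector $b\in[0,1]^X$, a *sweep* starts with $r=b$ and $y=0$. It goes through $\mathcal C^K$ in order. If the intersection $C$ of the current cluster with $X$ has $r_C\ne0$, it *processes* $C$:

1. Compute a grid vector $z$ on $C$ with $z\le r_C\Gamma[C]\le z+2\tau\mathbf 1$.
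2. Add $z$ to $y$, and set $r_C=0$.
3. For each edge $(u,v)$ from $C$ to $X\setminus C$, add to $r_v$ a grid number in $[z_uQ_{uv}-2\tau,\ z_uQ_{uv}]$.

It returns $y$ and the union $R$ of the processed sets.

**Definition 5 (Root set, quotient).** Let $M$ be strongly connected, with jump matrix $P$. A nonempty $T\subseteq V$ is a *root set* if $P$ restricted to $V\setminus T$ is $H$-transient. Given a partition of $V$ into *blocks* and a vector $y>0$, the *quotient* $M/y$ has the blocks as nodes. Its weight from $A$ to $B\neq A$ is $\sum_{u\in A,v\in B}y_uP_{uv}$.

### 3.3 Algorithm Correctness

#### Local Exploration

In Lemmas 2–6, $Q$ is $H$-transient. Its entries need only be available to $O(\log^2 m)$ significant bits.

**Lemma 2.** *Let $C\subseteq V$, $b\in[0,H]^C$ and $2^{-O(\log^2m)}\le\tau\le1$. Both $b\Gamma[C]$ and $b\Gamma[C]^\top$ can be computed to additive error $\tau$ per entry in time $\hat O(\deg(C))$.*

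*Proof.* Rounding $Q$ and $b$ down to absolute precision $\tau/m^{O(1)}$ changes the answer negligibly. Add to $C$ a node $o$, with edges $u\to o$ of weight $1-\sum_{v\in C}Q_{uv}$ and $o\to u$ of a small weight $\omega$. This graph is strongly connected. Its Laplacian system with right side $(b,-\sum_ub_u)$ has the solutions $x_C=(b+\omega x_o\mathbf 1)\Gamma[C]$.

For any real $b$, the solution with $x_o=0$ has norm at most $H\|b\|_2$. Hence $\|\mathcal L^+\|_2\le H$, and the minimum-norm solution differs from $b\Gamma[C]$ on $C$ by at most $\omega H^2\|b\|_2$. Apply Fact 1 with $\omega$ and $\delta$ of order $\tau/m^{O(1)}$.

For the transpose, first compute $y$ within $1/(4m)$ of $\mathbf 1\Gamma[C]\in[1,H]^C$. Then $yQ_{CC}\le y-\frac12\mathbf 1$. The matrix $Q^*_{vu}=y_uQ_{uv}/y_v$ on $C$ has row sums at most $1-1/(4H)$, so it is $4mH$-transient. It is similar to $Q_{CC}^\top$ through $\operatorname{diag}(y)$. Apply the first part to $Q^*$. ∎

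A cover for $Q$, read backwards, is a cover for $Q^\top$ with the same parameters. By Lemma 2 we can also sweep with $Q^\top$, and the next lemma holds for it with the same proof.

To represent $X$, we store the nonempty lists $C_j\cap X$. They can be built in time $\hat O(\mu(X))$, and a node $v$ can be deleted in time $\hat O(\mu(v))$.

**Lemma 3.** *A sweep takes time $\hat O(K\mu(R))$, and $b$ and $y$ vanish outside $R$. Moreover:*

*(i) $y\le b\Gamma[X]$, and the positive entries of $b\sum_{j\le K\ell}Q_{XX}^j-y$ sum to at most $\xi$;*

*(ii) each node of $R$ shares a cluster with a node $u\in X$ that has $(b\Gamma[X])_u\ge\tau$.*

*Proof.* First run the sweep without rounding, and call its output $y^0$. This run assigns each successive node of a walk to the earliest admissible cluster. That greedy assignment succeeds exactly when the walk follows $\mathcal C^K$. So $y^0_v$ is the sum of $b_{v_0}$ times the weight, over the walks $v_0,\dots,v$ in $X$ that follow $\mathcal C^K$.

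A walk with at most $K\ell$ edges that does not follow $\mathcal C^K$ has a subwalk with at most $\ell$ edges that does not follow $\mathcal C$. By (∗), such walks weigh at most $H^2\eta$.

Rounding only removes mass. Processing $C$ removes at most $4\tau\deg(C)$ from $y$ and $r$ together. A unit removed from $r$ would have contributed at most $H$ to $\|y\|_1$. Hence $y\le y^0$ and $\|y^0-y\|_1\le4\tau HK\mu(V)\le H\eta$. This gives (i).

A processed set contains a node $u$ with $\tau\le r_u\le y^0_u$, which gives (ii). Every node lies in a cluster, so the support of $b$ is processed.

Whenever $r_v$ becomes positive, insert the next position of $\mathcal C^K$ containing $v$, if any, into a priority queue. Then only processed clusters are visited. Each costs $\hat O(\deg(C))$ by Lemma 2, and each cluster of $\mathcal C$ is processed at most $K$ times. The total is $\hat O(K\mu(R))$. ∎

#### Construction of the Cover

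**Lemma 4.** *From an $(\ell,\eta)$-cover of size $\mu(V)$ and diameter at most $D$, one can compute in time $\hat O(K\mu(V))$ a $(K\ell,\ m^{O(1)}\eta)$-cover of size at most $6\mu(V)$ and diameter $O(\log^2m)(D+\log^2m)$.*

*Proof.* For $B\subseteq X$, let $\operatorname{Out}(B)$ be the set $R$ returned by a sweep in $X$ from $b=\mathbf 1_B$. Lemma 3 gives three properties.

- $B\subseteq\operatorname{Out}(B)\subseteq X$.
- The walks in $X$ with at most $K\ell$ edges from $B$ to $X\setminus\operatorname{Out}(B)$ weigh at most $\xi$.
- Each node of $\operatorname{Out}(B)$ is at distance at most $\Delta=D+\log(nH/\tau)$ from some node of $B$.

Define $\operatorname{In}(A)$ in the same way, using $Q^\top$. Put $\gamma=1/(8\log\mu(V))$.

The procedure $\operatorname{Cover}(X)$ returns the empty sequence if $X=\emptyset$. Otherwise it picks any $v\in X$. The *forward search* starts with $B=\{v\}$ and replaces $B$ by $\operatorname{Out}(B)$ as long as $\mu(\operatorname{Out}(B))>(1+\gamma)\mu(B)$. After $O(\log^2m)$ sweeps it ends with sets $B$ and $B^+=\operatorname{Out}(B)$. It ends *small* if $\mu(B)\le\frac23\mu(X)$, in which case $\mu(B^+)\le\frac34\mu(X)$. The *backward search* produces $A$ and $A^+=\operatorname{In}(A)$ likewise.

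Run the two searches alternately, one machine step at a time, until one ends small or both have ended. Return the following concatenation.

1. If the forward search ended small: $\operatorname{Cover}(X\setminus B)$, then $\operatorname{Cover}(B^+)$.
2. If the backward search ended small: $\operatorname{Cover}(A^+)$, then $\operatorname{Cover}(X\setminus A)$.
3. Otherwise: $\operatorname{Cover}(X\setminus B)$, then the cluster $A^+\cap B^+$, then $\operatorname{Cover}(X\setminus A)$.

All recursive calls are on proper subsets, and in each case the listed sets have union $X$. The new cover is $\operatorname{Cover}(V)$.

*Diameter.* Each node of $A^+\cap B^+$ is within $O(\log^2m)\Delta$ of $v$ in both directions.

*Size and time.* Give a call the *charge* $\mu(B)$, $\mu(A)$ or $\mu(X)$ in cases 1, 2 and 3 respectively. Apart from recursion, a call takes time $\hat O(K\cdot\text{charge})$. In case 1, every forward sweep returns a subset of $B^+$, and the backward search has run no longer than the forward one. The lists for $B^+$ are built afresh, and those for $X\setminus B$ are obtained by deletion. Case 2 is symmetric, and case 3 is immediate.

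Give a pending call on $X$ the potential $\mu(X)^{1+8\gamma}$. The initial potential is $2\mu(V)$. Since $\gamma\le1/8$, we have $(1+\gamma)(3/4)^{8\gamma}\le1-\gamma$. So in case 1 the two children have total potential at most

$$\big(\mu(X)-\mu(B)+(1-\gamma)\mu(B)\big)\,\mu(X)^{8\gamma}\ \le\ \mu(X)^{1+8\gamma}-\gamma\mu(B).$$

Case 2 is the same. In case 3 each child has measure below $\mu(X)/3$, so the potential drops by at least $\mu(X)/3$.

The total charge is therefore at most $2\mu(V)/\gamma$. This bounds the time and the number of nonempty calls. The charges in case 3 sum to at most $6\mu(V)$, which bounds the new size.

*Error.* Consider a call on $X$ and a walk in $X$ with at most $K\ell$ edges. The walk is *exceptional* for the call if it goes from $B$ to $X\setminus B^+$ (cases 1 and 3), or from $X\setminus A^+$ to $A$ (cases 2 and 3). These walks weigh at most $2\xi$ per call.

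We claim that a walk in $X$ with at most $K\ell$ edges follows $\operatorname{Cover}(X)$ if none of its subwalks is exceptional for any call. In case 1, it lies in $X\setminus B$ before its first visit to $B$, and in $B^+$ from then on. Case 2 is symmetric. In case 3, it lies in $X\setminus B$ before its first visit to $B$. From that visit to its last visit to $A$, it lies in $A^+\cap B^+$. The rest lies in $X\setminus A$. Some of these pieces may be empty. Induction on the pieces proves the claim.

By (∗), the new error is at most $H^2\cdot2\xi\cdot2\mu(V)/\gamma=m^{O(1)}\eta$. The exponent depends only on the exponent in $H\le m^{O(1)}$. ∎

**Lemma 5.** *An $(\infty,m^{-c})$-cover of size $m^{1+o(1)}$ and diameter $m^{o(1)}$ can be computed in time $\hat O(m)$.*

*Proof.* List all singletons, and then list them again. Every walk with at most one edge follows this sequence. So it is a $(1,2^{-\lambda})$-cover for $\lambda=\lceil\log^2m\rceil$, with size at most $2m$ and diameter at most $\log H$.

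Apply Lemma 4 with $K=2^{\lceil\sqrt{\log m}\rceil}$ until $\ell\ge2H\lambda$. This takes $j=O(\sqrt{\log m})$ applications. The final size is at most $6^j\cdot 2m=m^{1+o(1)}$. The diameter is $(\log m)^{O(j)}=m^{o(1)}$, and the error is $m^{O(j)}2^{-\lambda}\le m^{-c}/2$.

The vectors $Q^i\mathbf 1$ decrease with $i$ and sum to at most $H\mathbf 1$, so $Q^{2H}\mathbf 1\le\frac12\mathbf 1$. The walks longer than $2H\lambda$ therefore weigh at most $H^22^{-\lambda}\le m^{-c}/2$. ∎

#### Visit Counts with Relative Error

**Lemma 6.** *For any floating-point $b\ge0$, both $b\Gamma$ and $b\Gamma^\top$ can be computed up to $\approx_{m^{-c}}$ in time $\hat O(m)$.*

*Proof.* We treat $x=b\Gamma$; the transpose is symmetric. Take a cover from Lemma 5, of diameter at most $D=m^{o(1)}$, accurate enough that $\xi\le m^{-c-2}$. We sweep with $K=1$.

Maintain a set $X$ of unsettled nodes, initially $V$, and an estimate $\hat x_u$ for each settled node. The *inflow* at $v\in X$ is

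$$a_v=b_v+\sum_{u\notin X}\hat x_uQ_{uv}.$$

Keep lower approximations of the inflows, with relative error $\tau$, in a search tree. While $a\neq0$, perform the following *phase*.

1. Choose $\theta$ with $\theta/2\le\max_va_v\le\theta$.
2. Divide the stored inflows by $\theta$, round down to the grid, and sweep in $X$ from this vector.
3. Settle every $v$ with $y_v\ge1/8$, setting $\hat x_v=\theta y_v$.

At the end, set $\hat x=0$ on $X$.

The input to the sweep lies below $a/\theta$ by at most $2\tau$ per entry. By Lemma 3(i),

$$y\ \le\ a\Gamma[X]/\theta\ \le\ y+2\xi\mathbf 1. \tag{3}$$

The node of largest inflow is settled, so there are at most $n$ phases. If $v$ remains unsettled, its new inflow is at most

$$a_v+\sum_{u\in X}(a\Gamma[X])_uQ_{uv}=(a\Gamma[X])_v\le\theta/4.$$

Thus $\theta$ at least halves in each phase.

*Accuracy.* If $\hat x$ were replaced by $x$ in the definition of $a$, then $a\Gamma[X]$ would equal $x_X$. By (3) and induction, after $j$ phases we have $\hat x\le x\le(1+16\xi)^j\hat x$ on the settled nodes, and

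$$a\Gamma[X]\le x_X\le(1+16\xi)^j\,a\Gamma[X].$$

Since $16\xi n\le m^{-c}$, the output is accurate, and its zeros are exact.

*Time.* Suppose $v\in R$ in a phase with threshold $\theta$. Lemma 3(ii) and (2) give $x_v\ge\theta\tau2^{-D}$. As $v$ is unsettled at the start of the phase, also $x_v\le2H\theta$. So $v$ belongs to $R$ in at most $D+\log(2H/\tau)+1=m^{o(1)}$ phases.

The nonzero inputs of a sweep are read from the top of the search tree, and they lie in $R$. Each edge causes at most one update of an inflow. The total time is $\hat O(\mu(V))=\hat O(m)$. ∎

#### Contraction

We now drop the assumption of transience. Let $M$ be strongly connected, with jump matrix $P$ and stationary distribution $\pi$. The next lemma says that a nearly stationary vector has the right ratio across any edge on which it sends a large flow.

**Lemma 7.** *Let $x\ge0$ satisfy $x-xP\le\mathbf 1$. Suppose $x_v>0$ and $x_uP_{uv}\ge\Theta>0$. Then $\psi=\pi/x$ satisfies $|\psi_u/\psi_v-1|\le n/\Theta$.*

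*Proof.* The entries of $x-xP$ sum to zero, so their sum over any set has absolute value at most $n$. Let $g=\pi-\psi_vx$, so that $g_v=0$. For every set $S$,

$$\sum_{i\in S,\,j\notin S}g_iP_{ij}-\sum_{i\notin S,\,j\in S}g_iP_{ij}=\sum_{j\in S}(g-gP)_j\le n\psi_v.$$

If $g_u=0$ there is nothing to prove. Take $S=\{g>0\}$ if $g_u>0$, and $S=\{g\ge0\}$ if $g_u<0$. Every crossing edge then contributes a nonnegative amount to the left side. The edge $(u,v)$ crosses, and it contributes $|\psi_u-\psi_v|x_uP_{uv}$. ∎

Fix $\delta=m^{-c-4}$, $\Theta=m/\delta$, $H=m^3\Theta$ and $\beta=\lceil\log m\rceil$. The same $H$ will serve in every round.

**Lemma 8.** *Given a root set $T$ of $M$ with $|T|\ge2$, one can compute in time $\hat O(m)$ a partition into blocks, a vector $y>0$, a graph $M'$ with weights $\approx_\delta$ those of $M/y$, and a set $T'$ of blocks, such that:*

*(i) $T'$ is a root set of $M'$, and $|T'|\le(1-\frac1{2\beta})|T|$;*

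*(ii) if $z$ balances $M'$ and $A(u)$ is the block of $u$, then $(z_{A(u)}y_u)_u$ is $\approx_{O(n^2\delta)}$ a multiple of $\pi$.*

*Proof.* *Choosing roots to drop.* Let $Y=V\setminus T$. For $s\in T$, let $q_s>0$ be the probability that the next root visited after leaving $s$ is not $s$. Label the roots by distinct $\beta$-bit strings. Let $q_{s,i}$ be the probability that this next root differs from $s$ in bit $i$. Then $q_s/\beta\le\max_iq_{s,i}\le q_s$.

The next root lies in $T_0\subseteq T$ with probability $P_{sT_0}\mathbf 1+P_{sY}\Gamma_TP_{YT_0}\mathbf 1$. So $2\beta$ applications of Lemma 6 give estimates $\hat q_{s,i}\in[q_{s,i}/2,\ q_{s,i}]$ for all $s$ and $i$.

Let $i(s)$ maximize $\hat q_{s,i}$. Group the roots by $i(s)$ and by the value of their bit $i(s)$. Let $F$ be a largest group, and $T'=T\setminus F$. Then $|F|\ge|T|/(2\beta)$. From any $s\in F$, the next root lies in $T'$ with probability at least $q_s/(2\beta)$. In particular $T'\neq\emptyset$.

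*Two comparable vectors.* For $s\in F$, use $\hat q_{s,i(s)}\in[q_s/(2\beta),q_s]$ to choose a power of two $x_s$ with $1/(4\beta q_s)\le x_s\le1/q_s$. Set

$$x_{T'}=0,\qquad x_Y=(\mathbf 1+x_FP_{FY})\Gamma_T.$$

Then $x-xP$ equals $1$ on $Y$, is at most $x_sq_s\le1$ at $s\in F$, and is nonpositive on $T'$.

For the analysis only, let $x'=\mathbf 1\Gamma_{T'}$, extended by zero on $T'$. It counts the expected visits of walks started one at each node outside $T'$ and stopped on $T'$. The vector $x'-x'P$ equals $1$ outside $T'$ and is nonpositive on $T'$.

Let $s\in F$. The walk started at $s$ visits $s$ an expected $1/q_s$ times before it reaches another root, so $x'_s\ge1/q_s$. At most $n$ walks end in $T'$, so $x'_sq_s/(2\beta)\le n$. Since $x'_Y=(\mathbf 1+x'_FP_{FY})\Gamma_T$, we obtain

$$x\le x'\le8\beta^2n\,x. \tag{4}$$

*The quotient.* Compute $y\approx_\delta x$ outside $T'$ by Lemma 6, and set $y=1$ on $T'$. Using these estimates, mark edges as *heavy* so that heavy edges have $x_uP_{uv}\ge\Theta$ and all others have $x_uP_{uv}\le4\Theta$.

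The blocks are the connected components of the heavy edges, ignoring directions. On $T'$ we have $x=0$ and $xP\le n<\Theta$, so the nodes of $T'$ are singleton blocks. Let $M'$ be $M/y$ with rounded weights.

Let $\bar x$ be $x'$ with its zeros on $T'$ replaced by ones. By (4), Lemma 7 applies to both $x$ and $x'$ on every heavy edge. Hence $\pi/y$ and $\pi/\bar x$ are constant on each block up to $\approx_{O(n\delta)}$. So the weights of $M'$, $M/\pi$ and $M/\bar x$ agree up to $\approx_{O(n\delta)}$, once the out-edges of each block are rescaled by a common factor.

*Proof of (ii).* Put $\psi_A=\pi_u/y_u$ for some $u\in A$. The vector $(z_A/\psi_A)_A$ balances the graph obtained from $M'$ by scaling the out-edges of each $A$ by $\psi_A$. That graph has weights $\approx_{O(n\delta)}$ those of $M/\pi$, which is balanced by $\mathbf 1$. By Lemma 1, $z_A/\psi_A$ is constant up to $\approx_{O(n^2\delta)}$.

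*Proof of (i).* In $M/\bar x$, let $d$ be the vector of out-weights and $Q'$ the jump matrix, both restricted to the blocks outside $T'$. Summing $x'-x'P=\mathbf 1$ over a block $A$ gives $(d-dQ')_A=|A|\ge1$. Hence $\mathbf 1(I-Q')^{-1}\le d$.

No edge between blocks is heavy, so (4) gives $\sum_Ad_A\le32\beta^2nm\Theta\le H/2$. Rescaling out-edges does not change a jump matrix. By Lemma 1, passing to $M'$ at most doubles the expected visit counts. Thus $T'$ is a root set of $M'$. ∎

**Lemma 9.** *A balancing vector of any strongly connected graph can be computed up to $\approx_{m^{-c}}$ in time $\hat O(m)$.*

*Proof.* Start with the root set $T=V$. After $O(\log^2m)$ applications of Lemma 8, a single root $s$ remains. The vector with entry $1$ at $s$ and $P_{sY}\Gamma_{\{s\}}$ elsewhere is then stationary, and Lemma 6 computes it up to $\approx_\delta$.

Dividing a stationary vector by the out-weights gives a balancing vector, so we can undo the rounds using Lemma 8(ii). The errors add up to $O(n^2\delta\log^2m)\le m^{-c}$.

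The graphs never grow. By (1), a round lengthens the exponents by $O(\log m)$ bits, which $\hat O$ absorbs. ∎

#### Raising the Precision

Ordinary iterative refinement would bring the condition number back. We avoid this by writing the balance equations across the cuts of a spanning tree.

*Proof of Theorem 3.* Round the weights to $t+O(\log m)$ significant bits. Compute $\tilde x$ by Lemma 9 with $c=10$, and give each edge $a=(u,v)$ the new weight $f_a=\tilde x_uw_a$. Fix a node $o$, and let $z$ balance $f$ with $z_o=1$. Then $(\tilde x_uz_u)_u$ balances $w$, and $\|z-\mathbf 1\|=O(m^{-10})$. All norms in this proof are maximum norms. It suffices to approximate $z$.

Take a maximum-weight spanning tree for $f$, regarding each directed edge as a separate undirected edge. For a tree edge $e$, let $S_e$ be the side of its fundamental cut that contains its tail. Define

$$(\Lambda y)_e=\frac1{f_e}\Big(\sum_{a\text{ leaving }S_e}y_{\operatorname{tail}(a)}f_a-\sum_{a\text{ entering }S_e}y_{\operatorname{tail}(a)}f_a\Big).$$

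Every edge $a$ crossing this cut has $f_a\le f_e$, so $\|\Lambda\|\le m$. Also $\Lambda z=0$, so $\|\Lambda\mathbf 1\|=O(m^{-9})$.

*An approximate inverse.* Let $\|g\|\le1$ and $\zeta=m^{-5}$. Multiply the weight of each tree edge $e$ by $1-\zeta g_e$. Let $z'$ balance the perturbed graph, with $z'_o=1$. By Lemma 1, $\|z'-\mathbf 1\|=O(n\zeta)$. The only tree edge crossing the cut of $e$ is $e$ itself, so balance across that cut reads

$$(\Lambda z')_e=\zeta g_e\,z'_{\operatorname{tail}(e)}.$$

By Lemma 9, compute $\hat z$ with $\hat z_o=1$ and $\|\hat z-z'\|=O(m^{-10})$. Then $y=(\hat z-\mathbf 1)/\zeta$ satisfies

$$y_o=0,\qquad \|y\|=O(n),\qquad \|\Lambda y-g\|=O(m^{-4})\le1/8. \tag{5}$$

This takes time $\hat O(m)$, because only $O(\log m)$ significant bits of each weight are needed. Iterating (5) on residuals shows that $\Lambda$ maps $\{y:y_o=0\}$ onto $\mathbb R^{n-1}$. This restriction is therefore invertible, and its inverse has norm $O(n)$.

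*Applying $\Lambda$.* Number the nodes in depth-first order of the tree, so that one side of each cut is an interval. View each edge as the point (tail, head). The edges leaving $S_e$ are the points in two rectangles, and so are those entering it. A two-dimensional range tree writes each rectangle sum as a sum of $O(\log^2m)$ precomputed sums over disjoint subsets of the rectangle.

Thus all cut sums take $O(m\log^2m)$ additions. The sum for $e$ involves only its own terms, each of magnitude at most $f_e\|y\|$. If $\|y\|=O(n)$, floating-point arithmetic with $k+O(\log m)$ bits gives $\Lambda y$ to additive error $2^{-k-2}$ in time $\hat O(mk)$.

*Refinement.* For $\|g\|\le1$, we define $\operatorname{Solve}(g,k)$ to return $y$ with $y_o=0$ and $\|\Lambda y-g\|\le2^{-k}$. Any such $y$ has norm $O(n)$. For $k\le3$, use (5). Otherwise let $k'=\lceil k/2\rceil+1$, and proceed as follows.

1. Truncate $g$ toward zero to $k+2$ fractional bits, and compute $y_1=\operatorname{Solve}(g,k')$.
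2. Compute $g'$ within $2^{k'-k-2}$ of $2^{k'}(g-\Lambda y_1)$, clipping its entries to $[-1,1]$.
3. Compute $y_2=\operatorname{Solve}(g',k')$, and return $y_1+2^{-k'}y_2$ rounded to $k+O(\log m)$ fractional bits.

There are four errors: the truncation, the computation of $g'$, the residual of $y_2$, and the last rounding. Each adds at most $2^{-k-2}$ to the residual, so the procedure is correct.

Since $k'-3\le(k-3)/2$, the recursion has depth $\log k+O(1)$, and the $2^j$ calls at depth $j$ have parameter at most $3+k/2^j$. The time is $\hat O(mk)$.

Finally, take $k=t+O(\log m)$. Compute $g$ within $2^{-k}$ of $-\Lambda\mathbf 1$, and let $y=\operatorname{Solve}(g,k)$. The vector $\mathbf 1+y-z$ vanishes at $o$, and its image under $\Lambda$ has norm at most $2^{1-k}$. Hence $\|\mathbf 1+y-z\|=O(n2^{-k})$, as required. ∎

### 3.4 Running Time of the Algorithm

It remains to put the pieces together for a game.

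*Proof of Theorem 2.* Build $M(G)$ and collapse each sink component to an absorbing node.

*Removing the limit.* Fix a prior, possibly a point mass, and a sink $S$. By (1), the probability $h(\epsilon)$ of ending in $S$ is a ratio of two polynomials in $\epsilon$ with nonnegative integer coefficients. The coefficients of each sum to at most $(\sum_u\sigma_u)\prod_vd_v$, where $v$ ranges over the non-absorbing nodes and $d_v$ is evaluated at $\epsilon=1$. Choose a power of two $W$ that bounds this quantity for all priors, with $\log W=O(|G|(L+\log|G|))$.

If the numerator is the zero polynomial, then $h(\epsilon)=0$ for all $\epsilon$. Otherwise let $a\epsilon^i$ and $b\epsilon^j$ be the lowest terms of the numerator and the denominator. Then $1\le a,b\le W$, and $i\ge j$ because $h\le1$. For $0<\epsilon\le1$,

$$h(\epsilon)\approx_{W\epsilon}(a/b)\,\epsilon^{i-j}.$$

Set $\epsilon_0=2^{-t-4}W^{-2}$. If $i=j$, the limit is $a/b\ge1/W$, and $h(\epsilon_0)\approx_{2^{-t-4}}a/b$. If $i>j$, the limit is zero and $h(\epsilon_0)\le1/(8W)$.

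So it suffices to compute $h(\epsilon_0)$ up to $\approx_{2^{-t-2}}$ and to replace values below $1/(2W)$ by zero. The number $\epsilon_0$ has a one-bit mantissa and an exponent of $O(\log(|G|+L+t))$ bits. Substitute it, and round all weights to $t+O(\log|G|)$ significant bits.

*Task (a).* Add a node $o$, an edge $o\to u$ of weight $\sigma_u$ for each profile $u$ in the support of the prior, and a unit edge from each sink to $o$. A profile inside a sink is represented by that sink. Keep the nodes reachable from $o$. This graph is strongly connected, and each excursion from $o$ visits exactly one sink. If $x$ balances it, the probability of $S$ is $x_S/\sum_{S'}x_{S'}$. Discarded sinks have probability zero.

*Task (b).* Add $o$ with unit edges to all nodes and from all sinks, and let $x$ balance this graph. Replace each edge $u\to v$ by an edge $v\to u$ of weight $x_uw_{uv}$. The out-weight of $u$ is now $x_ud_u$.

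Delete the edges from $o$ to the sinks other than $S$, and keep the nodes reachable from $o$. Apart from $o$, these are exactly the nodes that had a path to $S$ before $o$ was added. Each has an edge to $o$, so the graph is strongly connected. Let $y$ balance it, and set $y=0$ on the discarded nodes. At a non-absorbing node $u\ne o$, balance gives

$$y_u\,x_ud_u=\sum_vy_v\,x_uw_{uv},\qquad\text{that is,}\qquad y_u=\sum_vP_{uv}y_v.$$

Also $y$ vanishes at the other sinks. Hence $y_u/y_S$ is the probability of ending in $S$ from $u$. By Lemma 1, it suffices to know $x$ to $t+O(\log|G|)$ significant bits.

*Cost.* Building and rounding the graph takes time $\hat O(|G|(L+t))$ and is done once. Each task makes at most two calls to Theorem 3, on graphs with $O(|G|)$ edges, at a cost of $\hat O(|G|t)$. Repeating (b) for the $k$ sinks gives the table.

*Exact values.* Every limit is a fraction with denominator at most $W$. With $t=2\log W+2$ the error is below $1/(2W^2)$, so the limit can be recovered from the continued fraction of its estimate. This takes time $\tilde O(\log W)$ per number [20]. The total is $\hat O(|G|^2L)$. ∎

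## 4 Two Extremal Games

In a game with two strategies per player, the profiles form a hypercube and $|G|=N\log N$. Each edge of the cube belongs to one player, and her utilities at its endpoints affect no other edge. So each edge can independently be made a tie, or be oriented with any gain in $\{1,\dots,2^L\}$.

### 4.1 A game with long exact answers

**Proposition 1.** *For every $p\ge3$ and $L\ge1$, there is a $p$-player game with a sink equilibrium $S$ for which the reduced fractions $h_{uS}$ have $\Omega(N^2L)$ bits in total.*

*Proof.* Split the cube into layers $00$, $01$, $10$, $11$ by its last two coordinates. Orient a Hamiltonian path $v_{N/4-1}\to\dots\to v_0$ of layer $00$, with gains $a=2^L-1$. Make all other edges within layers ties. Orient the edges between layers toward $10$ and $01$, with gain $1$. The one exception is the edge from $v_0$ to layer $01$, which has gain $2$.

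The sink equilibria are the layers $10$ and $01$. Let $S$ be layer $10$. Every profile outside the sinks has an improving edge into a sink, so ties do not affect the limit. Writing $h_j=h_{v_jS}$, we have $h_0=1/3$ and $h_j=(ah_{j-1}+1)/(a+2)$. Thus

$$1-2h_j=\frac{a^j}{3(a+2)^j}.$$

Since $a$ is odd, it is coprime to $a+2$. So the denominator of $h_j$ is at least $(a+2)^j\ge2^{Lj}$. Sum over $j<N/4$. ∎

Writing down the exact answer to task (b) can therefore take $|G|^{2-o(1)}L$ bit operations. Theorem 2 matches this up to the factors hidden in $\hat O$.

### 4.2 A game with a large table

**Proposition 2.** *For every $p\ge3$, there is a $p$-player game with $|E|\le N\log N$ and at least $N^2/8$ nonzero values $h_{uS}$.*

*Proof.* Split the cube into layers $0$ and $1$. In layer $0$, orient a Hamiltonian cycle and make the other edges ties. Orient all edges between the layers toward layer $1$. Within layer $1$, orient each edge from odd to even parity. Give all oriented edges gain $1$.

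The $N/4$ even profiles of layer $1$ are sink equilibria. Each of the $N/2$ profiles of layer $0$ reaches each of them along improving edges, and hence with positive limit probability. ∎

So the explicit table cannot always be produced in time $O(|E|^{4/3})$. With two players the situation is better. Two sink equilibria cannot meet the same row, so an $s\times s$ game has at most $s$ of them. For $L,t\le s^{o(1)}$, Theorem 2 then gives the whole table in time $s^{3+o(1)}=|E|^{1+o(1)}$.

## 5 Discussion and Open Questions

For priors on pure profiles, computing the limit of a game costs little more than reading the payoffs and writing $t$ bits per profile. This holds in the worst case, without randomness, and at every precision up to the exact answer. The result is asymptotic, and we have not implemented the algorithm. Several questions remain.

- Can the factor $|G|^{o(1)}$ be made polylogarithmic while keeping the algorithm deterministic? It enters only through Fact 1 and Lemma 5.
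- Proposition 1 concerns $N$ numbers. A single exact limit probability has only $\tilde O(|G|L)$ bits. Can it be computed in subquadratic time?
- For priors on mixed profiles, [11] estimates the limit by simulating the noisy replicator dynamics. Does that problem admit a comparable worst-case guarantee?
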